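# Smoothing Noisy Data by Thin Plate Splines: The Optimum Smoothing Parameter without Boundary Conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A thin plate smoothing spline of order $m>d/2$ is fitted to noisy values of a function $g$ on a bounded Lipschitz domain in $\mathbb R^d$. The data points follow a continuous positive density, in a local sense that covers grids and random samples. For white noise, and every $g\in W_2^{(2m)}$ other than a polynomial of degree less than $m$, we find the leading term, with its constant, of the smoothing parameter that minimizes the expected square error at the data points, and of the minimum. No boundary conditions are placed on $g$ or on the spline. There are $m+1$ cases, and in $m$ of them the bias constant is an integral over the boundary. We also treat the spline obtained by prescribing the mean square residual $S$. For independent, identically distributed errors with $0<\operatorname{Var}\epsilon^2<\infty$, the asymptotically best nonrandom $S$ is the same for all such $g$. It is the $\frac12(1-\frac d{2m})$ quantile of the normal approximation to the mean square of the errors.

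## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $t_1,\dots,t_n$ be distinct points of $\bar\Omega$, and let $m>d/2$ be an integer. On the space $\mathcal H$ of functions whose tensor $\nabla^m f$ of $m$th derivatives is square integrable over $\mathbb R^d$, put

$$J(f)=\int_{\mathbb R^d}|\nabla^m f|^2dx,\qquad R(f)=\frac1n\sum_{i=1}^n(f(t_i)-y_i)^2 .$$

A smoothing spline can be specified in two ways:

(A) minimize $R(f)+\lambda J(f)$, with $\lambda$ given;

(B) minimize $J(f)$ subject to $R(f)\le S$, with $S$ given.

The solution $g_{n,\lambda}$ of (A) is the thin plate spline [8] [21]. For $d=1$ it is the natural spline of degree $2m-1$. Suppose that $y_i=g(t_i)+\epsilon_i$, where the errors are white, that is, uncorrelated with mean $0$ and variance $\sigma^2>0$. The quality of the fit is measured by $E\psi(\lambda)$, where

$$\psi(\lambda)=\frac1n\sum_{i=1}^n(g_{n,\lambda}(t_i)-g(t_i))^2 .$$

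Wahba [20] found the asymptotically optimal $\lambda$ for $d=1$, equally spaced points and $g\in W_2^{(2m)}$. She imposed $m$ boundary conditions on the spline and $m$ further conditions on $g$. Rice and Rosenblatt [15] showed for the cubic spline that, without such conditions, the bias is dominated by terms at the endpoints. Utreras [18] studied the effect of the boundary on the rates more generally.

In several variables the results known to us give orders of magnitude. Utreras [17] proved the bound $O(n^{-2m/(2m+d)})$ for thin plate splines; see also Cox [6] and, for a recent account, Bach [2]. For kernel ridge regression, faster rates are known under source conditions [16], and there is a limit to the gain [11]. Boundary effects in noiseless thin plate approximation are studied in [9] [12]. The penalization problem we meet below is a higher order relative of the large coupling limit, treated for smooth interfaces in [1]. Estimation of the optimal $\lambda$ from the data [7] is a separate question, which we do not take up.

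For problem (B), Reinsch [14] proposed taking $S$ within $\sigma^2\sqrt{2/n}$ of $\sigma^2$. Wahba [20] bounded the expected residual at the optimal $\lambda$ and concluded that $S$ should lie below $\sigma^2$. It is now understood that fluctuations of the residual limit such rules to an accuracy of order $n^{-1/2}$ [4] [5].

Our aim is to determine both optimal parameters, with their constants, in every dimension and without boundary conditions. To our knowledge the constants for $d\ge2$ in (A), and the optimal threshold and its error in (B), are new.

Let $p$ be a continuous, strictly positive probability density on $\bar\Omega$. Let $\mu$ be the corresponding measure and $\mu_n$ the empirical measure of the $t_i$, which may depend on $n$. We assume throughout:

(D) There are $\delta_n=o(n^{-1/(2d)})$ such that $\eta_n=\delta_n^{-d}\max_Q|\mu_n(Q)-\mu(Q)|\to0$, where $Q$ runs over the half-open cubes of the grid $\delta_n\mathbb Z^d$.

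With $\delta_n=n^{-3/(4d)}$, this holds for the points used in [20]. By Bernstein's inequality it also holds for almost every sequence sampled independently from $p$. Expectations are always taken with the points fixed.

The results are as follows.

Let $g\in W_2^{(2m)}(\Omega)$ be fixed and not a polynomial of degree less than $m$. Let $G$ be the extension of $g$ to $\mathbb R^d$ with the smallest $J(G)$. Let $r$ be the largest integer in $[m,2m]$ such that $G$ is locally in $W_2^{(r)}$ on all of $\mathbb R^d$. If $r<2m$, we show that the $r$th normal derivative of $G$ has a nonzero jump $b\in L_2(\partial\Omega)$ across the boundary. Write $d\Sigma$ for surface measure and $|\mathbb B^d|$ for the volume of the unit ball, and put

$$\gamma=\frac d{2m},\qquad \alpha=\min\Big(\frac{2r+1}{2m},\,2\Big),\qquad \kappa=\frac{|\mathbb B^d|}{(2\pi)^d}\,\frac{\pi\gamma}{\sin\pi\gamma}\int_\Omega p^\gamma dx,$$

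$$c_k=\Big(\sin\frac{(2k+1)\pi}{2m}\Big)^{-1}\prod_{j=1}^k\cot^2\frac{j\pi}{2m},\qquad 0\le k<m,$$

$$C_g=c_{2m-1-r}\int_{\partial\Omega}b^2p^{1-\alpha}d\Sigma\quad(r<2m),\qquad C_g=\int_\Omega\frac{(\Delta^mg)^2}{p}dx\quad(r=2m).$$

Then the minimizer of $E\psi(\lambda)$ is $\lambda^*=\lambda_0(1+o(1))$, where

$$\lambda_0=\left[\frac{\gamma(1-\gamma)\,\kappa\,\sigma^2}{\alpha(\alpha-1)\,C_g\,n}\right]^{1/(\alpha+\gamma)}. \tag{1.1}$$

Theorem 2 gives the minimum and the expected residual. The minimum has exact order $n^{-(2r+1)/(2r+1+d)}$ if $r<2m$, and $n^{-4m/(4m+d)}$ if $r=2m$. Corners and edges of $\Omega$ contribute no separate leading term.

When $d=1$, $p=1$ and $r=2m$, (1.1) is the formula of [20], now for the unconstrained spline. When $d=1$ and $r<2m$, $r$ is the lowest order $\ge m$ for which $g^{(r)}$ is nonzero at an endpoint, and $b=\pm g^{(r)}$. For $m=2$ these are the boundary effects of [15].

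In higher dimensions $b$ depends nonlocally on $g$. For example, take the unit disc, constant $p$, $m=2$ and $g=|x|^2$. Then $G=1+2\log|x|$ outside the disc, $r=2$, $b=4$, and

$$\lambda^*\sim\big(320\sqrt2\,\pi^{3/4}n/\sigma^2\big)^{-4/7}.$$

Every value of $r$ occurs, as $g=(1-|x|^2)^r$ on the unit ball shows.

For (B), suppose that the errors are also independent and identically distributed, with $0<\tau^2=\operatorname{Var}\epsilon_i^2<\infty$. Let $\phi,\Phi$ be the standard normal density and distribution function, and define $z$ by $\Phi(z)=(1+\gamma)/2$. For every $g\in W_2^{(m)}(\Omega)$ that is not a polynomial of degree less than $m$, the best nonrandom $S$ is

$$S=\sigma^2-(z+o(1))\,\frac{\tau}{\sqrt n},\qquad\text{with expected square error}\quad\frac{2\phi(z)}{1+\gamma}\,\frac{\tau}{\sqrt n}\,(1+o(1)). \tag{1.2}$$

For the cubic spline and normal errors this is $S\approx\sigma^2(1-0.319\sqrt{2/n})$. So $S$ should indeed be less than $\sigma^2$, but by an amount of larger order than the correction in [20], and one that does not involve $g$.

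## 2. The Optimal Choice of λ

We abbreviate $W_2^{(k)}$ to $H^k$, put $L=(-\Delta)^m$, and write $J(\cdot,\cdot)$ for the bilinear form of $J$. The norms of $L_2(\mu_n)$ and $L_2(\mu)$ are $\|\cdot\|_n$ and $\|\cdot\|_\mu$. The outward normal is $\nu$, a colon denotes contraction of tensors, and $\partial_\nu^ku=\nabla^ku:\nu^{\otimes k}$. The letter $C$ denotes constants independent of $n$ and $\lambda$.

Besides standard Sobolev space theory, we use three published results.

**(W)** (Weyl's law; see [3].) Let $Q$ be a cube. The form $\int_Q|\nabla^mu|^2$ in $L_2(Q)$, taken on either $H_0^m(Q)$ or $H^m(Q)$, has $(2\pi)^{-d}|\mathbb B^d||Q|\rho^\gamma(1+o(1))$ eigenvalues below $\rho$, as $\rho\to\infty$.

**(K)** (Kalyabin [10].) For $0\le k<m$, $c_k$ is the best constant in
$$v^{(k)}(0)^2\le c_k\int_0^\infty\big((v^{(m)})^2+v^2\big),\qquad v\in H^m(0,\infty).$$

**(V)** (The $L_2$ regularity problem; Verchota [19], Pipher and Verchota [13].) Let $U\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with connected boundary. Let $P\in H^{m+1}(\mathbb R^d)$, and let $v\in P+H_0^m(U)$ satisfy $Lv=0$ in $U$. Then $\nabla^mv$ has nontangential limits almost everywhere on $\partial U$, and its nontangential maximal function is in $L_2(\partial U)$.

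By (D), $\mu_n\to\mu$ weakly. So for large $n$ no nonzero polynomial of degree less than $m$ vanishes at all the $t_i$. The smallest $J(f)$ compatible with given values $f(t_i)$ is a quadratic form in those values. Diagonalize it in a basis orthonormal for $\|\cdot\|_n$. Let $\rho_j\ge0$ be its eigenvalues and $g_j$ the coordinates of $g$.

The matrix $A=A(\lambda)$ taking the data to the fitted values has eigenvalues $(1+\lambda\rho_j)^{-1}$. We include $\lambda=0$ and $\lambda=\infty$ by continuity. Then

$$E\psi(\lambda)=B_n(\lambda)+\frac{\sigma^2}n\operatorname{tr}A^2,\qquad B_n(\lambda)=\sum_j\Big(\frac{\lambda\rho_j}{1+\lambda\rho_j}\Big)^2g_j^2, \tag{2.1}$$

$$E\,R(g_{n,\lambda})=E\psi(\lambda)+\sigma^2-\frac{2\sigma^2}n\operatorname{tr}A. \tag{2.2}$$

The bias term $B_n$ increases with $\lambda$, and the traces decrease. Also $B_n(\lambda)\le\lambda\sum\rho_jg_j^2\le\lambda J(G)$.

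For $\lambda\le1$ put

$$h=\lambda^{1/2m},\qquad\|u\|_\lambda^2=J(u)+\lambda^{-1}\|u\|_\mu^2,\qquad\Gamma_h=\{x:\operatorname{dist}(x,\Omega)<3h\}.$$

Cover $\Gamma_h$ by the balls $B$ of radius $4h$ centered at a maximal $h$-separated subset of $\bar\Omega$. They have bounded overlap, and $|B\cap\Omega|\ge h^d/C$. Hence the norms of a polynomial of degree less than $m$ in $L_2(B)$ and $L_2(B\cap\Omega)$ are uniformly comparable. Put
$$e(B)=\int_B|\nabla^mu|^2+\lambda^{-1}\int_{B\cap\Omega}u^2 .$$
The Poincaré and Sobolev inequalities, scaled to $B$, give

$$\sum_{j\le m}h^{2(j-m)}\int_B|\nabla^ju|^2\le Ce(B),\qquad\sup_Bu^2+h^{1/2}[u]_B^2\le Ch^{2m-d}e(B), \tag{2.3}$$

where $[u]_B$ is the Hölder seminorm of exponent $1/4$. Sum over the balls, and use the trace inequality $\int_{\partial\Omega}v^2\le C\int_\Omega(h^{-1}v^2+h|\nabla v|^2)$. For $j\le m$ and $k<m$ we get

$$\|\nabla^ju\|_{L_2(\Gamma_h)}\le Ch^{m-j}\|u\|_\lambda,\qquad\|\nabla^ku\|_{L_2(\partial\Omega)}\le Ch^{m-k-1/2}\|u\|_\lambda. \tag{2.4}$$

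Call a sequence $\lambda=\lambda(n)$ *admissible* if $\lambda\to0$ and $\liminf n^{1/(2\gamma)}\lambda>0$. Then $\delta_n/h\to0$.

**Lemma 1.** *For admissible $\lambda$ there are $\varepsilon_n\to0$ such that, for all $u\in\mathcal H$,*
$$\big|\,\|u\|_n^2-\|u\|_\mu^2\,\big|\le\varepsilon_n\lambda\|u\|_\lambda^2 .$$

*Proof.* For large $n$, each grid cube $Q$ meeting $\bar\Omega$ lies in one of the balls $B$, and $(\mu_n+\mu)(Q)\le C\delta_n^d$. Replace $u^2$ on $Q$ by its value at one point. By (2.3) and (D),
$$\Big|\int_Qu^2\,d(\mu_n-\mu)\Big|\le C\big((\delta_n/h)^{1/4}+\eta_n\big)\,\delta_n^d\,h^{2m-d}e(B).$$
A ball contains at most $C(h/\delta_n)^d$ cubes, and $\sum e(B)\le C\|u\|_\lambda^2$. ∎

We first dispose of the variance term.

**Lemma 2.** *For all $\lambda>0$, $\operatorname{tr}A\le C(1+\lambda^{-\gamma})$. For admissible $\lambda$,*
$$\operatorname{tr}A\sim\kappa\lambda^{-\gamma},\qquad\operatorname{tr}A^2\sim(1-\gamma)\kappa\lambda^{-\gamma}.$$

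*Proof.* The number $N_n(\rho)$ of $\rho_j<\rho$ is the largest dimension of a subspace of $\mathcal H$ on which $J(u)<\rho\|u\|_n^2$ for $u\ne0$. Define $N(\rho)$ in the same way with $\|\cdot\|_\mu$.

Take a fixed fine grid. Bound $N$ below by using $H_0^m$ on the cubes inside $\Omega$, and above by using $H^m$ on the cubes meeting $\bar\Omega$, with $p$ replaced by its minimum or maximum on each cube. Applying (W) and refining the grid gives
$$N(\rho)\sim K\rho^\gamma,\qquad K=(2\pi)^{-d}|\mathbb B^d|\int_\Omega p^\gamma .$$
If $1/\rho$ is admissible, Lemma 1 gives
$$N\big((1-2\varepsilon_n)\rho\big)\le N_n(\rho)\le N\Big(\frac{1+\varepsilon_n}{1-\varepsilon_n}\rho\Big),$$
so $N_n(\rho)\sim K\rho^\gamma$.

For a bound valid for all $\rho$ we use the subdivision method of Birman and Solomyak [3]. If $u$ is orthogonal to the polynomials of degree less than $m$ on a cube $Q$ of side $l$, then $\sup_Qu^2\le C_0l^{2m-d}\int_Q|\nabla^mu|^2$. Start with a cube containing $\bar\Omega$, and subdivide dyadically whenever $C_0\rho\,\mu_n(Q)l^{2m-d}>1$. In generation $j$ at most $C\min(2^{jd},\rho2^{-j(2m-d)})$ cubes are divided. So the final partition has at most $C(1+\rho^\gamma)$ cubes. If $u$ is orthogonal to those polynomials on each of them, then $\rho\|u\|_n^2\le J(u)$. Hence $N_n(\rho)\le C(1+\rho^\gamma)$.

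Finally,
$$\operatorname{tr}A^k=k\int_0^\infty N_n(x/\lambda)(1+x)^{-k-1}dx .$$
This gives the bound on $\operatorname{tr}A$, and dominated convergence gives the two limits as beta integrals. ∎

The bias term will be obtained from the size of the functional $u\mapsto J(G,u)$. For a linear functional $\ell$ on $\mathcal H$ write $\|\ell\|_*=\sup_u|\ell(u)|/\|u\|_\lambda$. We begin with functionals carried by the boundary.

**Lemma 3.** *Let $0\le k<m$, $\beta=2m-2k-1$, $b\in L_2(\partial\Omega)$, and $\ell_b(u)=\int_{\partial\Omega}b\,\partial_\nu^ku\,d\Sigma$. As $\lambda\to0$,*
$$h^{-\beta}\|\ell_b\|_*^2\to c_k\int_{\partial\Omega}b^2p^{-\beta/2m}d\Sigma .$$

*Proof. Upper bound.* Fix a small $\varepsilon>0$. Almost every $x\in\partial\Omega$ has a tangent plane. At such a point, if $e\cdot\nu(x)<0$, then $x+se\in\Omega$ for all small $s>0$. We can therefore choose finitely many disjoint compact sets $K_i\subset\partial\Omega$, unit vectors $e_i$, numbers $p_i$, and $s_0>0$, such that:

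- the $L_2$ norm of $b$ off $\bigcup K_i$ is less than $\varepsilon$;
- $|\nu+e_i|<\varepsilon$ on $K_i$;
- the tubes $\{x+se_i:x\in K_i,\ 0<s<s_0\}$ are disjoint and lie in $\Omega$;
- $|p-p_i|\le\varepsilon$ on the $i$th tube.

The parametrization of a tube by $(x,s)$ is one-to-one, since otherwise a point of $K_i$ would lie in $\Omega$. Its Jacobian is $|e_i\cdot\nu|\ge1-\varepsilon$.

On an interval $(0,M)$, inequality (K) holds with constant $c_k+o(1)$ as $M\to\infty$. To see this, multiply $v$ by a cutoff whose derivatives are $O(1/M)$, and bound the intermediate derivatives of $v$ by $v$ and $v^{(m)}$. After rescaling, uniformly in $v$ as $\lambda\to0$,
$$(p_i/\lambda)^{\beta/2m}v^{(k)}(0)^2\le(c_k+o(1))\int_0^{s_0}\big((v^{(m)})^2+p_i\lambda^{-1}v^2\big)ds .$$
By density we may take $u$ smooth. Apply the inequality to $v(s)=u(x+se_i)$, note that $|v^{(m)}|\le|\nabla^mu|$, and integrate over $K_i$:
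$$\sum_i\int_{K_i}(p_i/\lambda)^{\beta/2m}(\partial_{e_i}^ku)^2d\Sigma\le\big(c_k+O(\varepsilon)+o(1)\big)\|u\|_\lambda^2 .$$
By (2.4), restricting $\ell_b$ to $\bigcup K_i$ and replacing $\nu$ by $-e_i$ changes it by $O(\varepsilon)h^{\beta/2}\|u\|_\lambda$. The Cauchy–Schwarz inequality gives the upper bound, on letting $\lambda\to0$ and then $\varepsilon\to0$.

*Lower bound.* Let $q$ be the signed distance to $\partial\Omega$, positive in $\Omega$. Let $q_h$ be its convolution with a radial mollifier at scale $h$. Then $|q_h-q|\le h$, and $|\nabla^jq_h|\le Ch^{1-j}$ for $j\ge1$. At a boundary point $x$ with a tangent plane, $h^{-1}q_h(x+hy)\to-\nu\cdot y$ locally uniformly in $y$, together with all derivatives.

Take smooth functions $\zeta$ and $a\ge\text{const}>0$ on $\mathbb R^d$, and $Y\in C_c^\infty(\mathbb R)$. Set
$$u_h=h^{m-1/2}\,\zeta\,Y(aq_h/h).$$
This function is supported within $O(h)$ of $\partial\Omega$. For $j\le m$ the field $h^{j-m+1/2}\nabla^ju_h$ is uniformly bounded, and its value at $x+hy$ tends to
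$$\zeta(x)a(x)^j\,Y^{(j)}(-a(x)\nu\cdot y)\,(-\nu)^{\otimes j}.$$
Use a partition of unity to pass to charts in which $\partial\Omega$ is a graph, and rescale the vertical distance from the graph by $h$. Dominated convergence gives
$$\|u_h\|_\lambda^2\to\int_{\partial\Omega}\zeta^2\Big(a^{2m-1}\int_{\mathbb R}(Y^{(m)})^2+\frac pa\int_0^\infty Y^2\Big)d\Sigma,$$
$$h^{-\beta/2}\ell_b(u_h)\to(-1)^kY^{(k)}(0)\int_{\partial\Omega}b\,\zeta a^k\,d\Sigma .$$
Let $a$ tend uniformly to $p^{1/2m}$ on $\partial\Omega$, and maximize over $\zeta$. We obtain
$$\liminf h^{-\beta}\|\ell_b\|_*^2\ge\frac{Y^{(k)}(0)^2}{\int_{\mathbb R}(Y^{(m)})^2+\int_0^\infty Y^2}\int_{\partial\Omega}b^2p^{-\beta/2m}d\Sigma .$$
The supremum of the quotient is $c_k$. Indeed, take a compactly supported, nearly extremal function in (K). Continue it to the negative axis by its Taylor polynomial of degree $m-1$, cut off at scale $M$. This adds $O(1/M)$ to the denominator, and the result can be approximated in $H^m(\mathbb R)$ by functions in $C_c^\infty(\mathbb R)$. ∎

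Next we examine $G$ at the boundary. By minimality, $J(G,u)=0$ whenever $u\in\mathcal H$ vanishes on $\Omega$. In particular $LG=0$ outside $\bar\Omega$.

Locally $\Omega$ lies below a Lipschitz graph $x_d=\varphi(x')$. We say that a field $F$ has the *outer trace* $F^-$ if $\partial\Omega$ is covered by such charts, in each of which
$$F(x',\varphi(x')+s)\to F^-(x',\varphi(x'))\quad\text{in }L_2(dx')\text{ as }s\downarrow0 .$$
Then, for every continuous field $T$,
$$\limsup_{h\to0}h^{-1}\int_{\Gamma_h\setminus\Omega}|F-T|^2\le C\int_{\partial\Omega}|F^--T|^2d\Sigma . \tag{2.5}$$
This inequality and its reverse hold locally, so $F^-$ does not depend on the charts. For $H^1$ fields it is the usual trace. We write $F^+$ for the usual trace from inside $\Omega$.

**Lemma 4.** *Let $g\in H^{2m}(\Omega)$ and $r<2m$. Then $\nabla^rG$ has an outer trace, and*
$$(\nabla^rG)^+-(\nabla^rG)^-=b\,\nu^{\otimes r}$$
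*for some nonzero $b\in L_2(\partial\Omega)$.*

*Proof.* If $d=1$, then $G$ is a polynomial of degree less than $m$ on each side of $\Omega$, and the assertion is immediate. Let $d\ge2$. Extend $g$ to $\tilde g\in H^{2m}(\mathbb R^d)$. Then $G_0=G-\tilde g$ is in $H^r_{\rm loc}$ and vanishes on $\Omega$.

*The trace exists.* Let $U$ be the part of a small coordinate cylinder above the graph, and let $\zeta$ be a smooth cutoff supported in the cylinder. For a derivative $\partial^a$ of order $r-m$, put $\theta=\zeta\partial^aG_0\in H_0^m(U)$. In $U$,
$$L\theta=f,\qquad f=-\zeta L\partial^a\tilde g+[L,\zeta]\partial^aG_0\in H^{1-m}(\mathbb R^d).$$
Here we used that $r\le2m-1$ and that the commutator has order $2m-1$.

The convolution $P$ of $f$ with a fundamental solution of $L$ is in $H^{m+1}_{\rm loc}$, and (V) applies to $P-\theta$. By dominated convergence, $\nabla^m(P-\theta)$ has an outer trace on the graph. So has $\nabla^mP\in H^1_{\rm loc}$. Taking $\zeta=1$ near any given boundary point shows that $\nabla^rG_0$ has an outer trace.

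*The trace is normal.* Let $v$ be a derivative of $G_0$ of order $r-1$. It is in $H^1_{\rm loc}$ and vanishes on $\Omega$, so $v(x',\varphi(x')+s)\to0$ in $L_2$. The $x_j$ derivative of this function is $\partial_jv+\partial_j\varphi\,\partial_dv$. It converges in $L_2$, and its limit must be $0$. Thus the symmetric tensor $(\nabla^rG_0)^-$ is annihilated by every tangent vector, and so has the form $-b\nu^{\otimes r}$. Since $\nabla^r\tilde g$ has no jump, the formula follows.

*The jump is not zero.* Suppose $b=0$. Let $U_h$ be the set of points of $U$ within $h$ of $\partial U$. Then $\nabla^m\theta$ has trace zero, so $\|\nabla^m\theta\|_{L_2(U_h)}=o(h^{1/2})$. We shall use the Poincaré inequality
$$\|u\|_{L_2(U_h)}\le Ch^j\|\nabla^ju\|_{L_2(U_{Ch})}, \tag{2.6}$$
valid for $u\in H^j(\mathbb R^d)$ vanishing outside $U$.

Let $\theta_i\in H_0^m(U)$ solve $L\theta_i=\partial_if$, and put $w=\partial_i\theta-\theta_i$. Then $Lw=0$ in $U$, the extension of $w$ by zero is in $H^{m-1}(\mathbb R^d)$, and
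$$\|\nabla^{m-1}w\|_{L_2(U_h)}=o(h^{1/2}).$$
Given $f_0\in C_c^\infty(U)$, let $v\in H_0^m(U)$ solve $Lv=f_0$. Subtracting a potential and applying (V) as before gives $\|\nabla^mv\|_{L_2(U_h)}=O(h^{1/2})$.

Let $\xi$ be a cutoff equal to $0$ on $U_h$ and to $1$ on $U\setminus U_{2h}$, with $|\nabla^j\xi|\le Ch^{-j}$. For small $h$,
$$\int_Uwf_0=\int_U\nabla^m(\xi w):\nabla^mv-\int_U\nabla^mw:\nabla^m(\xi v),$$
since the last integral is $0$. The terms in which no derivative falls on $\xi$ cancel. The others are supported in $U_{2h}\setminus U_h$, where the interior estimate for $L$ bounds the norm of $\nabla^mw$ by $Ch^{-1}\|\nabla^{m-1}w\|_{L_2(U_{3h})}$. With (2.6), this gives
$$\Big|\int_Uwf_0\Big|\le Ch^{-1}\|\nabla^{m-1}w\|_{L_2(U_{Ch})}\|\nabla^mv\|_{L_2(U_{Ch})}\to0 .$$
Hence $w=0$ for each $i$, and $\theta\in H^{m+1}(\mathbb R^d)$. It follows that $G\in H^{r+1}_{\rm loc}$, contrary to the definition of $r$. ∎

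**Lemma 5.** *Let $g\in H^{2m}(\Omega)$ not be a polynomial of degree less than $m$. Then $C_g>0$, and for admissible $\lambda$,*
$$B_n(\lambda)\sim(\alpha-1)C_g\lambda^\alpha .$$

*Proof.* Put $D(\lambda)=\|J(G,\cdot)\|_*^2$. We first show that
$$D(\lambda)\sim C_g\lambda^{\alpha-1}\qquad(\lambda\to0). \tag{2.7}$$
Let $\chi$ be a cutoff equal to $1$ on $\bar\Omega$ and supported in $\Gamma_h$, with $|\nabla^j\chi|\le Ch^{-j}$. For $u\in\mathcal H$ put $v=\chi u$. Then $J(G,u)=J(G,v)$, and by (2.4), $\|\nabla^jv\|_{L_2}\le Ch^{m-j}\|u\|_\lambda$ for $j\le m$.

If $r=2m$, then $J(G,u)=\int_\Omega u\,Lg$. The Cauchy–Schwarz inequality gives $D(\lambda)\le C_g\lambda$. Fixed test functions $u\in C_c^\infty(\Omega)$ approximating $Lg/p$ in $L_2$ give $\liminf D(\lambda)/\lambda\ge C_g$. If $C_g$ were $0$, then $LG=0$ on all of $\mathbb R^d$. The Fourier transform of $\nabla^mG\in L_2$ would then vanish, and $g$ would be a polynomial of degree less than $m$.

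If $r<2m$, then $C_g>0$ by Lemma 4. Put
$$k=2m-1-r,\qquad F=\nabla^{k+1}(-\Delta)^{r-m}G .$$
The entries of $F$ are combinations of $r$th derivatives of $G$, and $J(G,v)=\int F:\nabla^{k+1}v$. Moreover $F\in H^1(\Omega)$, and by Lemma 4,
$$F^+-F^-=(-1)^{r-m}b\,\nu^{\otimes(k+1)}.$$
For any smooth field $T$, integration by parts on the two sides of $\partial\Omega$ gives
$$\begin{aligned}J(G,u)={}&\int_{\partial\Omega}(F^+-T):(\nu\otimes\nabla^ku)\,d\Sigma+\int_{\Gamma_h\setminus\Omega}(F-T):\nabla^{k+1}v\\&-\int_\Omega\operatorname{div}F:\nabla^kv-\int_{\Gamma_h\setminus\Omega}\operatorname{div}T:\nabla^kv .\end{aligned}$$
For fixed $T$, the last two terms are $O(h^{m-k})\|u\|_\lambda$. By (2.5), the second term is at most
$$C\big(\|F^--T\|_{L_2(\partial\Omega)}+o(1)\big)h^{m-k-1/2}\|u\|_\lambda .$$
By (2.4), the same bound covers the effect of replacing $T$ by $F^-$ in the first term. As $T$ can approximate $F^-$ arbitrarily well,
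$$\|J(G,\cdot)-(-1)^{r-m}\ell_b\|_*=o(h^{m-k-1/2}).$$
Now (2.7) follows from Lemma 3, because $(2m-2k-1)/2m=\alpha-1$.

Define $D_n(\lambda)$ like $D(\lambda)$, with $\|\cdot\|_n$ in place of $\|\cdot\|_\mu$. By Lemma 1, $D_n(\lambda)\sim D(\lambda)$ for admissible $\lambda$. On the other hand, substituting $u=G-f$,
$$\begin{aligned}D_n(\lambda)&=\max_u\{2J(G,u)-J(u)-\lambda^{-1}\|u\|_n^2\}\\&=J(G)-\min_f\{J(f)+\lambda^{-1}\|f-g\|_n^2\}=J(G)-\sum_j\frac{\rho_jg_j^2}{1+\lambda\rho_j}.\end{aligned}$$
Thus $D_n$ is concave, and $B_n(\lambda)=\lambda^2D_n'(\lambda)$.

For admissible $\lambda$, the concave functions $x\mapsto\lambda^{1-\alpha}D_n(x\lambda)$ converge on $(0,\infty)$ to $C_gx^{\alpha-1}$. The limit is differentiable, so their derivatives at $x=1$ converge to $(\alpha-1)C_g$. This is the assertion. ∎

**Theorem 1.** *Let $\Omega$ be a bounded Lipschitz domain, let $m>d/2$, let (D) hold, and let the errors be white. Let $g\in W_2^{(2m)}(\Omega)$ not be a polynomial of degree less than $m$. Then every minimizer $\lambda^*$ of $E\psi(\lambda)$ over $0\le\lambda\le\infty$ satisfies $\lambda^*=\lambda_0(1+o(1))$, with $\lambda_0$ given by (1.1).*

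*Proof.* Since $\alpha>1>\gamma$, the sequence $x\lambda_0$ is admissible for each $x>0$. By (2.1) and Lemmas 2 and 5,
$$E\psi(x\lambda_0)\sim\frac{(1-\gamma)\kappa\sigma^2}{n\lambda_0^\gamma}\Big(\frac\gamma\alpha x^\alpha+x^{-\gamma}\Big). \tag{2.8}$$
The two terms come from the bias and the variance. Each of these is monotone in $x$, so the convergence is uniform on compact subsets of $(0,\infty)$.

Fix a large $M$. By monotonicity, for large $n$ the bias term alone exceeds $E\psi(\lambda_0)$ on $\lambda\ge M\lambda_0$, and the variance term alone exceeds it on $\lambda\le\lambda_0/M$. Hence $\lambda^*/\lambda_0\in[1/M,M]$. The last factor in (2.8) has its only minimum at $x=1$, so $\lambda^*/\lambda_0\to1$. ∎

Substituting $\lambda^*$ in (2.8), and then using (2.2) and Lemma 2, gives

**Theorem 2.** *Under the conditions of Theorem 1,*
$$E\psi(\lambda^*)\sim(1-\gamma)\Big(1+\frac\gamma\alpha\Big)\frac{\kappa\sigma^2}{n\lambda_0^\gamma},$$
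*and the residual $S^*=R(g_{n,\lambda^*})$ satisfies*
$$\sigma^2-ES^*\sim\Big[2-(1-\gamma)\Big(1+\frac\gamma\alpha\Big)\Big]\frac{\kappa\sigma^2}{n\lambda_0^\gamma}.$$

The bracket exceeds $1$, so $ES^*<\sigma^2$ for large $n$. When $r<2m$, the proofs use only $g\in W_2^{(r+1)}(\Omega)$. In particular, one derivative beyond the penalty suffices in the case $r=m$.

## 3. The Optimal Choice of S

Theorem 2 describes the mean of the random variable $S^*$. It does not identify the best number to prescribe in (B), a question to which we now turn.

Write $R(\lambda)$ for $R(g_{n,\lambda})$. It is continuous and nondecreasing, with $R(0)=0$. The solution of (B) is $g_{n,\hat\lambda}$, where
$$R(\hat\lambda)=\min(S,R(\infty)).$$
If $S\ge R(\infty)$, we take $\hat\lambda=\infty$, which gives the least squares polynomial.

In this section the errors are independent and identically distributed, with mean $0$, variance $\sigma^2$ and $0<\tau^2=\operatorname{Var}\epsilon_i^2<\infty$. We assume only that $g\in H^m(\Omega)$ and that $g$ is not a polynomial of degree less than $m$. Put
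$$W=\|\epsilon\|_n^2,\qquad V(\lambda)=\|A\epsilon\|_n^2,\qquad\omega=\frac{1-\gamma}{1+\gamma},\qquad x_\pm=\max(\pm x,0).$$
For every realization, $V$ is nonincreasing in $\lambda$, and
$$|\psi-B_n-V|\le2\sqrt{B_nV}, \tag{3.1}$$
$$R(\lambda)-W=B_n(\lambda)-\langle\epsilon,(2A-A^2)\epsilon\rangle_n+2\langle(I-A)g,(I-A)\epsilon\rangle_n . \tag{3.2}$$
The last term of (3.2) has mean $0$ and variance at most $4\sigma^2B_n(\lambda)/n$.

**Lemma 6.** *For each real $x\ne0$ there are nonrandom $\lambda_x=\lambda_x(n)$ such that, in probability,*
$$\sqrt n\,(R(\lambda_x)-W)\to x,\qquad\sqrt n\,B_n(\lambda_x)\to x_+,\qquad\sqrt n\,V(\lambda_x)\to\omega x_- .$$

*Proof.* Let $x>0$. We have $B_n(0)=0$, while $B_n(\infty)$ tends to the squared distance in $L_2(\mu)$ from $g$ to the polynomials of degree less than $m$, which is positive. So for large $n$ we can solve $B_n(\lambda_x)=x/\sqrt n$.

Since $B_n(\lambda)\le\lambda J(G)$, we have $\lambda_x\ge x/(J(G)\sqrt n)$. By Lemma 2, $\operatorname{tr}A=O(n^{\gamma/2})=o(\sqrt n)$. Thus $V$ and the quadratic form in (3.2), both nonnegative, have means $o(n^{-1/2})$. The three limits follow.

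Let $x<0$, and define $\lambda_x$ by $(1+\gamma)\kappa\sigma^2\lambda_x^{-\gamma}=|x|\sqrt n$. This sequence is admissible, and
$$B_n(\lambda_x)=O(n^{-1/(2\gamma)})=o(n^{-1/2}).$$
By Lemma 2, the quadratic form in (3.2) has mean asymptotic to $|x|/\sqrt n$, and $V$ has mean asymptotic to $\omega|x|/\sqrt n$. For a symmetric matrix $M$, the variance of $\langle\epsilon,M\epsilon\rangle_n$ is at most $Cn^{-2}\operatorname{tr}M^2$. In both cases this is $O(n^{-3/2})$, and the limits again follow. ∎

**Theorem 3.** *Let $\Omega$ be a bounded Lipschitz domain, let $m>d/2$, and let (D) hold. Let $g$ and the errors satisfy the assumptions of this section. Let $S=S_n\ge0$ be nonrandom, with $\sqrt n(S_n-\sigma^2)/\tau\to s$.*

*(i) If $s$ is finite and $Z$ is standard normal, then*
$$\frac{\sqrt n}\tau\,\psi(\hat\lambda)\to(s-Z)_++\omega\,(Z-s)_+$$
*in distribution, and the expectations converge.*

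*(ii) If $s=\pm\infty$, then $\sqrt n\,E\psi(\hat\lambda)\to\infty$.*

*Consequently, with $\Phi(z)=(1+\gamma)/2$,*
$$\inf_{S\ge0}E\psi(\hat\lambda)\sim\frac{2\phi(z)}{1+\gamma}\,\frac\tau{\sqrt n},$$
*and a nonrandom sequence $S_n$ attains this asymptotically if and only if $S_n=\sigma^2-(z+o(1))\tau/\sqrt n$.*

*Proof.* Put $X_n=\sqrt n(S_n-W)$. Fix $\varepsilon>0$ and a finite set of nonzero numbers $x$. By Lemma 6 and the monotonicity of $R$, with probability tending to $1$ the following hold for all $x$ in the set:
$$X_n>x+\varepsilon\ \Rightarrow\ \hat\lambda\ge\lambda_x,\qquad X_n<x-\varepsilon\ \Rightarrow\ \hat\lambda\le\lambda_x . \tag{3.3}$$

If $s$ is finite, then $X_n\to\tau(s-Z)$ in distribution, by the central limit theorem. Take for the finite set a fine grid in a long interval. Since $B_n$ and $V$ are monotone, (3.3) and Lemma 6 give
$$\sqrt n\,B_n(\hat\lambda)-(X_n)_+\to0,\qquad\sqrt n\,V(\hat\lambda)-\omega(X_n)_-\to0$$
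in probability. As $(X_n)_+(X_n)_-=0$, (3.1) yields the limit law in (i).

If $s=\pm\infty$, the same argument shows that one of $\sqrt nB_n(\hat\lambda)$ and $\sqrt nV(\hat\lambda)$ tends to $\infty$ in probability, and the other to $0$. Then (3.1) gives (ii).

To obtain convergence of expectations in (i), we use a comparison from the proof of Proposition 2.1 of Blanchard, Hoffmann and Reiß [4]. Let $\lambda_1=n^{-1/(1+\gamma)}$. All eigenvalues of $I-A$ move in the same direction with $\lambda$, and $(u-v)^2\le|u^2-v^2|$ for $u,v\ge0$. Therefore
$$\|g_{n,\hat\lambda}-g_{n,\lambda_1}\|_n^2\le|R(\hat\lambda)-R(\lambda_1)|\le|S_n-R(\lambda_1)|,$$
and so
$$\sqrt n\,\psi(\hat\lambda)\le2|X_n|+2\sqrt n\,\big(\psi(\lambda_1)+|R(\lambda_1)-W|\big).$$
Here $X_n$ is bounded in mean square. Both $B_n(\lambda_1)$ and $n^{-1}\operatorname{tr}A(\lambda_1)$ are $O(n^{-1/(1+\gamma)})=o(n^{-1/2})$. By (2.1) and (3.2), the second term on the right therefore tends to $0$ in mean. Thus $\sqrt n\,\psi(\hat\lambda)$ is uniformly integrable, and (i) is proved.

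The mean of the limit in (i) is
$$(1+\omega)\phi(s)+s\big[(1+\omega)\Phi(s)-\omega\big].$$
Its derivative is the expression in brackets, which is strictly increasing. It vanishes where $\Phi(s)=\omega/(1+\omega)=(1-\gamma)/2$, that is, at $s=-z$. The minimum is $2\phi(z)/(1+\gamma)$. Every sequence $S_n$ has a subsequence to which (i) or (ii) applies, and the last assertions follow. ∎

The asymmetry in (i) explains why $S$ should be below $\sigma^2$. An excess of $S$ over $W$ is paid for in full as squared bias, whereas a deficit costs only the fraction $\omega$ of itself as variance.

If the conditions of Theorem 2 also hold, then $\sigma^2-ES^*=o(n^{-1/2})$. Prescribing $S=ES^*$ is therefore asymptotically the same as prescribing $S=\sigma^2$, and both exceed the error in (1.2) by the factor $e^{z^2/2}$. This factor is about $1.05$ for the cubic spline and $1.26$ for $d=m=2$. Finally, $E\psi(\lambda^*)=o(n^{-1/2})$, so no nonrandom $S$ in (B) attains the rate of the best nonrandom $\lambda$ in (A).
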